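# The Maximum Loss for Convex Function Sets and Its Sharp Asymptotics in Sobolev Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

An expensive function is to be maximized from exact function values, and it is known only to belong to a given set of functions. The *maximum loss* is the largest optimality gap that this set permits. Jakobsson, Lindroth and Strömberg represented the maximum loss after one further evaluation of a Lipschitz function, and asked about Sobolev spaces and native spaces. We extend their representation to every finite batch of evaluations and every convex function set that is compact in the uniform norm.

We then consider the least maximum loss $V_K$ attainable by a deterministic adaptive strategy with $K$ further evaluations. Let $\mathcal F\ne\emptyset$ consist of the interpolants of given data that have norm at most $c$ in the Sobolev space $W^\tau_p$ on a box in $\mathbb R^n$. Here $\tau$ is an integer, $1<p<\infty$, and $\nu=\tau-n/p>0$. We prove that

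$$\lim_{K\to\infty}K^{\nu/n}V_K=\kappa\max_{f\in\mathcal F}\,(c^p-\|f\|^p)^{1/p}\operatorname{vol}(\arg\max f)^{\nu/n}.$$

The constant $\kappa=\kappa(n,\tau,p)>0$ is given by an extremal problem, which we solve for $n=\tau=1$. Three rounds of parallel evaluations suffice to attain the limit. When there are no data, the optimal errors of optimization and of uniform approximation in these spaces are asymptotically equal, whereas the classical comparison leaves a factor of two.

**Keywords:** global optimization, minimax optimization, Sobolev spaces, native spaces, optimal recovery

## 1 Introduction

Consider the problem of finding

$$f^*=\max_{x\in\Omega}f(x), \tag{1}$$

where $\Omega\subset\mathbb R^n$ is compact and each value of the continuous function $f$ is costly to obtain. Suppose that the values $f_k=f(x_k)$, $k=1,\dots,N$, are known, and that $f$ lies in a set $\mathcal F$ of functions. New evaluation points can then be judged by the largest optimality gap that they may leave.

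Jakobsson, Lindroth and Strömberg [10] call this quantity the maximum loss. Their main result [10, Theorem 3.2] concerns the interpolants with Lipschitz constant at most $c$. It states that the maximum loss over a reference set $D$, after one more evaluation at $y$, equals

$$\max_{x\in D}\min\Big\{\mathcal U(x)-\max_kf_k,\ c|x-y|\Big\}, \tag{2}$$

where $\mathcal U$ is the upper envelope of $\mathcal F$. It also states that the minimizers of (2) satisfy $\mathcal U(y)>\max_kf_k$, unless (2) is constant. The authors point out that the loss at the end of the optimization matters more than the loss after one step, and they leave the case of smoother functions open.

For Lipschitz functions, the problem with several steps goes back to Sukharev [15, 16]. He reduced it to optimal coverings and showed that adaptation does not improve the worst case. Bounds for an individual Lipschitz objective are given by Bachoc et al. [2] and Zhao [18].

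For smoother functions the known results are less precise. Wasilkowski [17] and Novak [13] showed that, on a convex and symmetric function set, optimization is as hard as uniform approximation up to one evaluation and a factor of two; see Krieg [11] for a recent account and for randomized methods. This gives the order $K^{-\nu/n}$ on Sobolev balls. Bull [6] proved the corresponding order for Matérn native spaces, and Iwazaki [9] showed that the upper confidence bound method nearly attains it. Upper bounds for batch methods in native spaces are due to Lyu et al. [12]. These results do not determine the leading constant, nor its dependence on the data already collected, which in general make the function set asymmetric.

We first extend (2) to all compact convex function sets and all batches. Our main result then gives the leading constant for the adaptive problem, with arbitrary data, in the Sobolev spaces of integer order with $1<p<\infty$ and $\nu>0$ on a box. To our knowledge this result is new even without data. The formula expresses a trade-off. A difficult objective spends part of its norm on being constant at its maximal level over a large set, and the rest on a narrow peak hidden in that set.

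The article is organized as follows. Section 2 defines the losses and the strategies. Section 3 gives the representation for convex function sets, with a closed form in native spaces. Section 4 states the main theorem and proves the lower bound. Section 5 presents a strategy with three rounds that attains the bound, and examines the use of fewer rounds. Two examples are worked out in Section 6, and Section 7 lists the questions that remain.

## 2 Problem formulation

We first consider new points that are chosen all at once, and then points that are chosen adaptively. The Euclidean norm is denoted by $|\cdot|$, Lebesgue measure by $\operatorname{vol}$, and cardinality by $\#$.

### 2.1 The maximum loss after a batch of evaluations

Let $E=\{x_1,\dots,x_N\}\subset\Omega$, where $N=0$ is allowed. For $N\ge1$ put $\bar f=\max_kf_k$. A *function set* is a nonempty compact subset $\mathcal F$ of $C(\Omega)$ whose members satisfy $s(x_k)=f_k$ for all $k$. Its upper envelope $\mathcal U(x)=\max_{s\in\mathcal F}s(x)$ is continuous. The main examples have the form

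$$\mathcal F_{N,c}=\{s\in\mathcal B:\ \|s\|\le c,\ s(x_k)=f_k,\ k=1,\dots,N\},$$

where $c>0$ and $\mathcal B$ is a space of continuous functions with a norm or seminorm. We always assume that this set is nonempty.

**DEFINITION 2.1** ([10]) *For nonempty compact sets $D,T\subseteq\Omega$, the* maximum loss *is*

$$\mathcal{ML}(\mathcal F,D,T)=\max_{s\in\mathcal F}\Big\{\max_Ds-\max_Ts\Big\}.$$

*For a finite set $Y\subset\Omega$ we write $h(Y)=\mathcal{ML}(\mathcal F,D,E\cup Y)$.*

Here and below, $E\cup Y$ is understood to be nonempty.

### 2.2 Adaptive strategies

**DEFINITION 2.2** *A* strategy $S$ with budget $K$ *evaluates the objective at no more than $K$ points of $\Omega$, each chosen as a deterministic function of the values seen so far. Let $Y_S(f)$ be the set of points chosen for the objective $f$, and put*

$$L_S(f)=\max_\Omega f-\max_{E\cup Y_S(f)}f,\qquad V_K=\inf_S\sup_{f\in\mathcal F}L_S(f).$$

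*The strategy has $i$* rounds *if its points form $i$ batches, each depending only on the values from earlier batches.*

With $D=\Omega$, minimizing $h$ amounts to finding the best strategy with one round. We also need the bound on the optimality gap that can be guaranteed once the new values are known.

**DEFINITION 2.3** *For $f\in\mathcal F$ and a finite set $Y\subset\Omega$, the* guaranteed gap *is*

$$G(f,Y)=\mathcal{ML}\big(\{s\in\mathcal F:s=f\text{ on }Y\},\ \Omega,\ E\cup Y\big).$$

If $s=f$ on $Y_S(f)$, then $Y_S(s)=Y_S(f)$. Hence

$$G(f,Y_S(f))=\max\{L_S(s):s\in\mathcal F,\ s=f\text{ on }Y_S(f)\}. \tag{3}$$

## 3 Maximum loss for convex function sets

In (2), the value at $x$ is compared with one evaluated point at a time. For a general convex function set it has to be compared with averages of the evaluated values. The proof is a short duality argument of the kind used in optimal recovery since Smolyak; see [3].

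Let $\delta_x$ denote evaluation at $x$, and let $\Delta(T)$ be the set of probability vectors indexed by a finite set $T$. For a finite linear combination $\mu$ of point evaluations, put $\sigma(\mu)=\max_{s\in\mathcal F}\mu(s)$. Thus $\sigma(\delta_x)=\mathcal U(x)$.

**THEOREM 3.1** *Let $\mathcal F$ be a convex function set, let $Y\subset\Omega$ be finite, and put $T=E\cup Y$. Then*

$$h(Y)=\max_{x\in D}\ \min_{\lambda\in\Delta(T)}\ \sigma\Big(\delta_x-\sum_{w\in T}\lambda_w\delta_w\Big). \tag{4}$$

*If $\mathcal F=\mathcal F_{N,c}$ for a norm whose unit ball is compact in $C(\Omega)$, and $\|\cdot\|_*$ is the dual norm, then*

$$\sigma(\mu)=\inf_{a\in\mathbb R^N}\Big\{\sum_ka_kf_k+c\Big\|\mu-\sum_ka_k\delta_{x_k}\Big\|_*\Big\}. \tag{5}$$

*Moreover, if $N\ge1$ and $h(Y)<h(\emptyset)$, then*

$$\max_{y\in Y}\mathcal U(y)\ge\bar f+h(\emptyset)-h(Y). \tag{6}$$

**Proof** We use the following case of the minimax theorem [14]. If a function on a product of two convex sets is continuous and affine in each variable, and the first set is compact, then the maximum over the first set and the infimum over the second may be interchanged.

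Since $\max_Ts=\max_{\lambda\in\Delta(T)}\sum_w\lambda_ws(w)$, we have

$$h(Y)=\max_{x\in D}\max_{s\in\mathcal F}\min_{\lambda\in\Delta(T)}\Big\{s(x)-\sum_w\lambda_ws(w)\Big\}.$$

Interchanging the last two operations gives (4). In the same way, (5) follows from

$$\sigma(\mu)=\max_{\|s\|\le c}\ \inf_{a\in\mathbb R^N}\Big\{\mu(s)+\sum_ka_k\big(f_k-s(x_k)\big)\Big\}.$$

Finally, $h(\emptyset)=\max_D\mathcal U-\bar f$. A function $s\in\mathcal F$ with $\max_Ds=\max_D\mathcal U$ shows that $h(Y)\ge\max_D\mathcal U-\max\{\bar f,\max_Y\mathcal U\}$, which gives (6). ∎

To recover [10, Theorem 3.2], let $\|\cdot\|$ be the Lipschitz constant and $N\ge1$. The vertices of $\Delta(T)$ show that the minimum in (4) is at most

$$\min\{\mathcal U(x)-\bar f,\ c\operatorname{dist}(x,Y)\}.$$

The function $z\mapsto\max\{\mathcal U(x)-c|z-x|,\ \max_k(f_k-c|z-x_k|)\}$ belongs to $\mathcal F_{N,c}$ and shows that equality holds. For $Y=\{y\}$ this is (2). If $y\mapsto h(\{y\})$ is not constant, its minimum is below $h(\emptyset)$, and (6) locates the minimizers.

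Next let $\mathcal B$ be a native space, by which we mean a Hilbert space with a continuous reproducing kernel. Its unit ball is equicontinuous and weakly compact, and therefore compact in $C(\Omega)$. Let $m$ be the interpolant of minimal norm and put $\rho=(c^2-\|m\|^2)^{1/2}$. Let $u_x$ represent $\delta_x$ on the subspace $\mathcal B_0$ of functions vanishing on $E$. Then $P(x)=\|u_x\|$ is the power function.

**COROLLARY 3.2** *In a native space,*

$$h(Y)=\max_{x\in D}\min_{\lambda\in\Delta(T)}\Big\{m(x)-\sum_w\lambda_wm(w)+\rho\Big\|u_x-\sum_w\lambda_wu_w\Big\|\Big\}.$$

*For $N\ge1$ and $Y=\{y\}$, put $b=m(y)-\bar f$. Then*

$$h(\{y\})=\max_{x\in D}\big\{m(x)-\bar f-tb+\rho\|u_x-tu_y\|\big\},$$

*where $t=1$ if $b\ge\rho P(y)$, $t=0$ if $b\le-\rho P(y)$, and otherwise $t$ is the point of $[0,1]$ nearest to*

$$\frac1{P(y)^2}\left(\langle u_x,u_y\rangle+b\sqrt{\frac{P(x)^2P(y)^2-\langle u_x,u_y\rangle^2}{\rho^2P(y)^2-b^2}}\right). \tag{7}$$

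**Proof** As in Golomb and Weinberger [7], $m$ is orthogonal to $\mathcal B_0$, so $\mathcal F_{N,c}=\{m+g:g\in\mathcal B_0,\ \|g\|\le\rho\}$. The first formula now follows from (4).

Since $u_{x_k}=0$, all weight on $E$ may be placed at a best data point. For $Y=\{y\}$ it remains to minimize the convex function $t\mapsto-tb+\rho\|u_x-tu_y\|$ on $[0,1]$. This function is nonincreasing in the first case and nondecreasing in the second; if both cases apply, it is constant. Otherwise its minimizer on $\mathbb R$ is (7). ∎

## 4 Maximum loss in Sobolev spaces

In this section we state the formula for the adaptive problem and prove the lower bound.

From now on $\Omega$ is a box, $\tau\ge1$ is an integer, $1<p<\infty$, and

$$\nu=\tau-n/p>0.$$

All boxes and cubes are compact and axis-parallel, with nonempty interior. Put

$$\|s\|_A^p=\sum_{|\beta|\le\tau}\int_A|\partial^\beta s|^p,\qquad[s]_A^p=\sum_{|\beta|=\tau}\int_A|\partial^\beta s|^p.$$

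We take $\mathcal F=\mathcal F_{N,c}$ in $W^\tau_p(\Omega)$, with the norm $\|\cdot\|=\|\cdot\|_\Omega$.

Fix $0<\alpha<\min\{\nu,1\}$. The space $W^\tau_p(\Omega)$ is reflexive and embeds continuously in the Hölder space $C^{0,\alpha}(\Omega)$; see [1]. Hence $\mathcal F$ is compact in $C(\Omega)$, and a uniformly convergent sequence in $\mathcal F$ also converges weakly in $W^\tau_p(\Omega)$.

### 4.1 The asymptotic representation

**DEFINITION 4.1** *Let $I=[0,1]^n$. For a nonempty finite set $X\subset I$, let $r(X)$ be the least constant such that $\max_I|g|\le r(X)[g]_I$ for all $g\in W^\tau_p(I)$ vanishing on $X$. Put $r(X)=\infty$ if there is no such constant. Define*

$$\kappa=\inf_X\,(\#X)^{\nu/n}\,r(X).$$

**DEFINITION 4.2** *The* plateau *and the* spare norm *of $f\in\mathcal F$ are*

$$A(f)=\arg\max_\Omega f,\qquad\rho(f)=(c^p-\|f\|^p)^{1/p}.$$

*We write $\Gamma(f)=\rho(f)\operatorname{vol}(A(f))^{\nu/n}$.*

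The following is our main result.

**THEOREM 4.3** *Let $\Omega$ be a box, $\tau$ an integer, $1<p<\infty$, and $\nu=\tau-n/p>0$. Let $\mathcal F=\mathcal F_{N,c}\subset W^\tau_p(\Omega)$ be nonempty. Then $0<\kappa<\infty$, and*

$$\lim_{K\to\infty}K^{\nu/n}V_K=\kappa\max_{f\in\mathcal F}\Gamma(f). \tag{8}$$

*Moreover, there are strategies $S_K$, with budget $K$ and three rounds, such that*

$$\lim_{K\to\infty}K^{\nu/n}\sup_{f\in\mathcal F}L_{S_K}(f)=\kappa\max_{f\in\mathcal F}\Gamma(f), \tag{9}$$

*and such that, for every $f\in\mathcal F$,*

$$\lim_{K\to\infty}K^{\nu/n}G(f,Y_{S_K}(f))=\lim_{K\to\infty}K^{\nu/n}\inf_{\#Y\le K}G(f,Y)=\kappa\,\Gamma(f). \tag{10}$$

When $\Gamma(f)>0$, (10) says that $S_K$ guarantees asymptotically the same gap as the best $K$ points chosen with knowledge of $f$. When $\Gamma(f)=0$, it says only that both gaps are $o(K^{-\nu/n})$. For any fixed data, the limit (8) is positive if $c$ is large enough, since some smooth interpolant is maximal on a whole ball.

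The proof is completed in Section 5.2. It uses two pieces of notation.

For a cube $Q$ of side $\ell$, let $\phi_Q:I\to Q$ be the bijection of the form $z\mapsto z_Q+\ell z$. Then $[g\circ\phi_Q]_I=\ell^\nu[g]_Q$. If $r(X)<\infty$, it follows that

$$\max_Q|g|\le\ell^\nu r(X)[g]_Q\quad\text{whenever }g=0\text{ on }\phi_Q(X), \tag{11}$$

and the constant in (11) is the best possible.

For a box $R$ whose sides are at least $\ell$, cut each side into consecutive intervals of length $\ell$. If a shorter interval remains at the end, extend it backwards to length $\ell$. The products of these intervals form a family $\mathcal Q_\ell(R)$ of cubes with union $R$. We call a cube *regular* if none of its intervals was extended. The regular cubes have disjoint interiors, and the number of other cubes is $O(\ell^{1-n})$ as $\ell\to0$. Almost every point lies in at most $2^n$ cubes.

The standard estimates that we need are collected in a lemma, which is proved in Appendix A.

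**LEMMA 4.4** *There is a constant $C=C(n,\tau,p)$ for which the following hold.*

1. *Every $g\in W^\tau_p(I)$ satisfies $\|g\|_I\le C([g]_I+\max_I|g|)$.*
2. *Let $R$ be a box whose sides are at least $\ell$, where $0<\ell\le1$. There is a set $Z_\ell\subset R$ with $\#Z_\ell\le C\operatorname{vol}(R)\ell^{-n}$ such that every $g\in W^\tau_p(R)$ vanishing on $Z_\ell$ satisfies*
$$|g(x)-g(x')|\le C\ell^{\nu-\alpha}|x-x'|^\alpha[g]_R,\qquad x,x'\in R, \tag{12}$$
$$\|\partial^\beta g\|_{L_p(R)}\le C\ell\,[g]_R,\qquad|\beta|<\tau. \tag{13}$$
3. $0<\kappa<\infty$.

### 4.2 A lower bound for all evaluation sets

If too few points lie near the plateau, a peak can be hidden in it. To find the peak, we fill the complement of the plateau with a nearly optimal pattern and apply the definition of $\kappa$ to the combined set. Comparisons of this kind are familiar from quantization theory [8]. Some care is needed because a plateau of positive volume may have empty interior.

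We then concentrate the peak, so that the $p$th powers of the norms of the peak and of the objective asymptotically add. This is the phenomenon behind the Brezis–Lieb lemma [5].

**PROPOSITION 4.5** *Let $f\in\mathcal F$, and let $O\subseteq\mathbb R^n$ be an open set containing $A(f)$. Then*

$$\liminf_{K\to\infty}K^{\nu/n}\inf\{G(f,Y):Y\subset\Omega\text{ finite},\ \#(Y\cap O)\le K\}\ge\kappa\,\Gamma(f).$$

**Proof** Write $A=A(f)$. We may assume that $\Gamma(f)>0$. Fix a cube $R\supseteq\Omega$ and numbers $0<a<\operatorname{vol}A$ and $0<t<\rho(f)$. Let $\eta\in(0,1)$ be so small that

$$a+\eta+(1+\eta)(\operatorname{vol}R-\operatorname{vol}A)<\operatorname{vol}R. \tag{14}$$

Choose $X_0\subset I$ such that $M=\#X_0$ and $r_0=r(X_0)$ satisfy $Mr_0^{n/\nu}\le(1+\eta)\kappa^{n/\nu}$. Define $\varepsilon$ and $\ell$ by

$$\varepsilon=\kappa(a/K)^{\nu/n}=\ell^\nu r_0.$$

Then

$$M\ell^{-n}\le(1+\eta)K/a. \tag{15}$$

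By (15), we can fix $b\ge1$ such that the set $Z_{b\ell}\subset R$ of Lemma 4.4 has at most $\eta K/a$ points for all large $K$. Then fix $\delta\in(0,1)$ with $Cb^{\nu-\alpha}\delta^\alpha\le\eta r_0$.

Let $Y$ be finite with $\#(Y\cap O)\le K$. All estimates below, as $K\to\infty$, are uniform in $Y$.

*Step 1: filling the complement.* Call $Q\in\mathcal Q_\ell(R)$ *full* if each of its points is within distance $\delta\ell$ of $A$. We claim that the number of cubes that are not full is at most

$$(\operatorname{vol}R-\operatorname{vol}A+o(1))\,\ell^{-n}. \tag{16}$$

It suffices to count regular cubes. At most $(\operatorname{vol}R-\operatorname{vol}A)\ell^{-n}$ of them miss $A$. A regular cube that meets $A$ and is not full contains a subcube of side $\delta\ell/\sqrt n$ that misses $A$. These subcubes have disjoint interiors and lie in

$$\{x:0<\operatorname{dist}(x,A)\le\sqrt n\,\ell\}.$$

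The volume of this set tends to zero with $\ell$. Hence there are $o(\ell^{-n})$ such subcubes, which proves (16).

Let $X$ be the union of $E$, $Y\cap O$, $Z_{b\ell}$, and the sets $\phi_Q(X_0)$ for all cubes $Q$ that are not full. By (14)–(16), for large $K$,

$$\#X\le\frac Ka\Big(a+\eta+(1+\eta)(\operatorname{vol}R-\operatorname{vol}A)+o(1)\Big)<\frac Ka\operatorname{vol}R.$$

*Step 2: finding a peak.* By Definition 4.1, the best constant in (11) for functions on $R$ vanishing on $X$ is at least $\kappa(\operatorname{vol}R/\#X)^{\nu/n}$, which exceeds $\varepsilon$. So some $g\in W^\tau_p(R)$ vanishes on $X$ and satisfies $\max_R|g|>\varepsilon[g]_R$. By (13), $[g]_R\ne0$. We may therefore assume that $[g]_R=1$ and that $g(z)>\varepsilon$ for some $z\in R$.

On every cube that is not full, (11) gives $|g|\le\varepsilon$. Thus $z$ lies in a full cube, and there is an $x\in A$ with $|x-z|\le\delta\ell$. By (12),

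$$g(x)\ge\varepsilon-Cb^{\nu-\alpha}\delta^\alpha\ell^\nu\ge(1-\eta)\varepsilon. \tag{17}$$

*Step 3: concentrating the peak.* Let $B$ be the ball with center $x$ and radius $\ell^{1/(2\tau)}$. For large $K$ it lies in $O$. By scaling a fixed bump function, choose a smooth $\chi$ supported in $B$, with $0\le\chi\le1$ and $\chi(x)=1$, whose derivatives of order at most $\tau$ are $O(\ell^{-1/2})$.

Expand the derivatives of $\chi g$ of order at most $\tau$ by the Leibniz rule. Apart from the terms $\chi\partial^\beta g$ with $|\beta|=\tau$, every term contains a derivative of $g$ of order less than $\tau$. Hence (13) gives

$$\|\chi g\|\le[g]_R+O(\ell^{1/2})=1+o(1).$$

Put $s=f+t\chi g$ on $\Omega$. Then $s=f$ on $E\cup Y$, since $g$ vanishes on $E\cup(Y\cap O)$ and $\chi$ vanishes outside $O$. By absolute continuity of the integral, $\|f\|_{B\cap\Omega}\to0$ uniformly in $x$. Therefore

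$$\|s\|^p\le\|f\|_{\Omega\setminus B}^p+\big(\|f\|_{B\cap\Omega}+t\|\chi g\|\big)^p\le\|f\|^p+t^p+o(1).$$

Since $t<\rho(f)$, we have $s\in\mathcal F$ for large $K$. As $f(x)=\max_\Omega f$, (17) yields

$$G(f,Y)\ge s(x)-\max_\Omega f\ge t(1-\eta)\kappa(a/K)^{\nu/n}.$$

Let $\eta\to0$, and then let $t\to\rho(f)$ and $a\to\operatorname{vol}A$. ∎

## 5 Solution method

We now construct the strategies $S_K$. The first round locates the plateau, and the second covers it with a nearly optimal pattern.

The classical next step would be to evaluate at the maximizer of an approximation. The usual estimate for that step loses a factor of two, since the approximation may be too high at the chosen point and too low at the true maximizer. Our third round avoids this loss. It uses the fact that only a few cubes can carry an appreciable part of the norm.

### 5.1 An algorithm with three rounds

For each integer $j\ge1$, choose $X_j\subset I$ such that $M_j=\#X_j$ and $r_j=r(X_j)$ satisfy

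$$M_j^{\nu/n}r_j\le\kappa+1/j.$$

By Lemma 4.4, the set

$$\{g\in W^\tau_p(I):g=0\text{ on }X_j,\ [g]_I\le2c\} \tag{18}$$

is bounded in $W^\tau_p(I)$, and hence relatively compact in $C(I)$. Choose a finite set $\mathcal G_j\subset C(I)$ such that every member of (18) is within uniform distance $r_j/j$ of a member of $\mathcal G_j$.

Let $j=j(K)$ tend to infinity so slowly that, for large $K$,

$$M_j\le\sqrt K,\qquad j+2j\,\#\mathcal G_j\le\sqrt K.$$

Put $J=(K-\sqrt K)/M_j$, and note that $J\to\infty$. Finally, fix a dense sequence in $\Omega$. All choices left open in the algorithm are made by fixed rules that depend only on the observed values.

---

**Algorithm 1** The strategy $S_K$, for large $K$

**Require:** The data, the bound $c$, and the budget $K$.

**Ensure:** At most $K$ evaluations, made in three rounds.

**Round 1.** Evaluate at the first $j$ points of the dense sequence. Let $A_K$ be the set on which the updated upper envelope is at least the best value observed.

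**Round 2.** Let $q\le K^2$ be the largest positive integer such that $\mathcal Q_{1/q}(\Omega)$ is defined and at most $J$ of its cubes meet $A_K$. Call these cubes *active*, and put

$$\ell=1/q,\qquad\varepsilon=\ell^\nu r_j.$$

Evaluate on $\phi_Q(X_j)$ for every active cube $Q$.

**Round 3.** For each active $Q$, let $m_Q\in W^\tau_p(Q)$ minimize $[\,\cdot\,]_Q$ among the interpolants of the values on $\phi_Q(X_j)$. *Select*

- the $j$ active cubes with the largest values of $[m_Q]_Q$, and
- the $j$ active cubes with the largest values of $\max_Qm_Q$.

If at most $j$ cubes are active, select them all. For each selected $Q$ and each $g\in\mathcal G_j$, evaluate at a maximizer over $Q$ of $m_Q+\ell^\nu g\circ\phi_Q^{-1}$.

**Return:** The best point evaluated, including those of $E$.

---

The integer $q$ exists for large $K$ because $J\to\infty$. A minimizing sequence for $m_Q$ is bounded in $W^\tau_p(Q)$, by (11) and Lemma 4.4 applied to differences, so $m_Q$ exists by weak compactness. The number of evaluations is at most $j+JM_j+2j\,\#\mathcal G_j\le K$.

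### 5.2 The loss of the algorithm

**LEMMA 5.1** *Put $\gamma=c(2^n/j)^{1/p}$. If Algorithm 1 is applied to $s\in\mathcal F$, then*

$$L_{S_K}(s)\le\varepsilon\Big(\max_{Q\text{ active}}[s]_Q+3\gamma+\frac2j\Big).$$

**Proof** On each active cube, the choice of $m_Q$ and (11) give

$$[m_Q]_Q\le[s]_Q,\qquad\max_Q|s-m_Q|\le\varepsilon\big([s]_Q+[m_Q]_Q\big). \tag{19}$$

Since $\sum_Q[s]_Q^p\le2^nc^p$, any $j$ active cubes include one with $[s]_Q\le\gamma$.

Let $v$ be the best value found. For a selected cube $Q$, the function $\ell^{-\nu}(s-m_Q)\circ\phi_Q$ belongs to (18). One of the functions maximized in Round 3 is therefore within $\varepsilon/j$ of $s$ on $Q$. Thus

$$v\ge\max_Qs-2\varepsilon/j\quad\text{for every selected }Q. \tag{20}$$

A maximizer of $s$ belongs to $A_K$, and hence to an active cube $Q$. If $Q$ is selected, (20) proves the lemma. Suppose that it is not.

The first group of $j$ selected cubes contains a cube $Q''$ with $[s]_{Q''}\le\gamma$. Hence $[m_Q]_Q\le[m_{Q''}]_{Q''}\le\gamma$, and (19) gives

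$$\max_\Omega s\le\max_Qm_Q+\varepsilon([s]_Q+\gamma).$$

The second group contains a cube $Q'$ with $[s]_{Q'}\le\gamma$. By the selection rule, (19) and (20),

$$\max_Qm_Q\le\max_{Q'}m_{Q'}\le\max_{Q'}s+2\gamma\varepsilon\le v+2\gamma\varepsilon+2\varepsilon/j.$$

The last two displays prove the lemma. ∎

The worst objective may change with $K$, so the next result allows a sequence of objectives.

**PROPOSITION 5.2** *Let $K\to\infty$ along any sequence, and suppose that $s_K\in\mathcal F$ converges uniformly to $f$. Then*

$$\limsup K^{\nu/n}L_{S_K}(s_K)\le\kappa\,\Gamma(f).$$

**Proof** We estimate the two factors in Lemma 5.1, applied to $s_K$.

Let $a>\operatorname{vol}A(f)$. Choose $\delta>0$ such that the compact set $A^\delta=\{x\in\Omega:f(x)\ge\max f-\delta\}$ has volume less than $a$.

The set $\mathcal F$ is equicontinuous, and the points of Round 1 become dense. After that round, the upper envelope is therefore at most $s_K+o(1)$, uniformly on $\Omega$, and the best value is at least $\max s_K-o(1)$. Hence $A_K\subseteq A^\delta$ for large $K$.

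Put $q'=\lfloor(J/a)^{1/n}\rfloor$. Then $q'\to\infty$, and $q'\le K^2$ for large $K$. The cubes of $\mathcal Q_{1/q'}(\Omega)$ that meet $A^\delta$ lie within distance $\sqrt n/q'$ of it. Their number is thus at most $(\operatorname{vol}A^\delta+o(1))(q')^n$, which is at most $J$ for large $K$. So the algorithm chooses $q\ge q'$. It follows that $\ell\to0$ and

$$\varepsilon\le(1+o(1))\,r_j(aM_j/K)^{\nu/n}\le(1+o(1))\,\kappa(a/K)^{\nu/n}. \tag{21}$$

We next show that

$$\limsup\ \max_{Q\text{ active}}[s_K]_Q\le\rho(f). \tag{22}$$

Let $Q_K$ attain the maximum. Pass to a subsequence along which the upper limit is a limit and the cubes $Q_K$ converge to a point $z$. If $B$ is an open ball centered at $z$, then eventually $Q_K\subset B$, and so

$$[s_K]_{Q_K}^p\le c^p-\|s_K\|_{\Omega\setminus B}^p.$$

Since $s_K\to f$ weakly, we have $\liminf\|s_K\|_{\Omega\setminus B}\ge\|f\|_{\Omega\setminus B}$. Shrinking $B$ gives (22).

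Since $j\to\infty$ and $\gamma\to0$, Lemma 5.1, (21) and (22) give the upper bound $\kappa\rho(f)a^{\nu/n}$. Let $a\to\operatorname{vol}A(f)$. ∎

**Proof of Theorem 4.3** The bounds on $\kappa$ are part of Lemma 4.4.

If $s_i\to f$ uniformly in $\mathcal F$, then $\limsup\rho(s_i)\le\rho(f)$ by weak lower semicontinuity of the norm. Also, for each $\delta>0$, eventually $A(s_i)\subseteq\{f\ge\max f-\delta\}$. So $\Gamma$ is upper semicontinuous, and it attains its maximum on $\mathcal F$.

By (3), $V_K\ge\inf_{\#Y\le K}G(f,Y)$ for each $f\in\mathcal F$. Proposition 4.5 with $O=\mathbb R^n$ therefore gives

$$\liminf K^{\nu/n}V_K\ge\kappa\max_{\mathcal F}\Gamma.$$

For the opposite inequality, choose $s_K\in\mathcal F$ with $L_{S_K}(s_K)\ge\sup_{\mathcal F}L_{S_K}-2^{-K}$. Every subsequence of $(s_K)$ has a uniformly convergent subsequence, so Proposition 5.2 gives

$$\limsup K^{\nu/n}\sup_{\mathcal F}L_{S_K}\le\kappa\max_{\mathcal F}\Gamma.$$

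Since $V_K\le\sup_{\mathcal F}L_{S_K}$, this proves (8) and (9).

Finally, fix $f\in\mathcal F$. By (3), there is an $s_K\in\mathcal F$ that agrees with $f$ on $Y_{S_K}(f)$ and satisfies $G(f,Y_{S_K}(f))=L_{S_K}(s_K)$. The two functions agree at the points of Round 1, so $s_K\to f$ uniformly by equicontinuity. Propositions 5.2 and 4.5 now give (10). ∎

### 5.3 The number of rounds

For Lipschitz functions, one round is as good as any number of rounds in the worst case [15]. This fails when $\nu>2$.

**PROPOSITION 5.3** *Let $N=0$ and $\nu>2$.*

1. *There is a constant $c_0>0$ such that every strategy with budget $K$ and one round has worst-case loss at least $c_0K^{-2/n}$.*
2. *No sequence of strategies with two rounds satisfies both (9) and (10) for all $f\in\mathcal F$.*

**Proof** Let $S$ have budget $K\ge1$ and two rounds, the first of which contains $K_1\ge0$ points. We show that

$$\sup_{\mathcal F}L_S\ge c_0(K_1+1)^{-(\nu-2)/n}K^{-2/n}. \tag{23}$$

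The positive constants $c_0,c_1,c_2$ depend only on $\Omega,\tau,p$ and $c$.

For a suitable $c_1\le1$, the box contains $2(K_1+1)$ disjoint cubes of side $\ell=c_1(K_1+1)^{-1/n}$. At least $K_1+1$ of them contain no point of the first round. One of these, say $Q$, contains at most $u=K/(K_1+1)$ points of $Y_S(0)$.

Put $q=\lfloor u^{1/n}\rfloor+1$. Since $u\ge1/2$, we have $q\le3u^{1/n}$. Divide the cube of side $\ell/2$ concentric with $Q$ into $q^n$ equal cubes. One of them has no point of $Y_S(0)$ in its interior. Its center $z$ is at distance at least $\ell/(4q)$ from $Y_S(0)$.

For small enough $c_2$, the function

$$s(x)=c_2\ell^\nu\big(1-16|x-z|^2/\ell^2\big)_+^{\tau+1}$$

belongs to $\mathcal F$. It is supported in $Q$, so it vanishes at the points of the first round, and $Y_S(s)=Y_S(0)$. Hence $L_S(s)\ge c_2\ell^\nu q^{-2}$, which proves (23). Taking $K_1=0$ gives the first assertion.

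For the second, choose smooth functions $s_1,s_2$ of norm less than $c$ whose plateaus are disjoint and have positive volume. Let $O_1,O_2$ be disjoint open neighborhoods of the plateaus. If (10) holds for $s_i$, then Proposition 4.5 forces $K-o(K)$ of the points chosen for $s_i$ to lie in $O_i$. The first round is the same for both functions, so $K_1=o(K)$. By (23), $K^{\nu/n}$ times the worst-case loss tends to infinity, contradicting (9). ∎

## 6 Examples

### 6.1 Problem I - No initial data

For $N=0$, the maximum of $\Gamma$ is attained at $f=0$. Hence

$$V_K\sim\kappa c\,(\operatorname{vol}\Omega/K)^{\nu/n}.$$

The least worst-case error of uniform approximation from $K$ function values is

$$a_K=\inf_{\#Y\le K}\sup\{\max_\Omega|g|:\|g\|\le c,\ g=0\text{ on }Y\};$$

see [13]. The argument of Wasilkowski [17] and Novak [13] gives $a_K\le V_K$ and $V_{K+1}\le2a_K$. Since $a_K=\inf_{\#Y\le K}G(0,Y)$, formulas (8) and (10) remove the factor of two.

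**COROLLARY 6.1** *Under the assumptions of Theorem 4.3, with $N=0$, we have $V_K/a_K\to1$.*

Convexity and symmetry alone do not allow the factor to be removed. For the ball of radius $c$ in the maximum norm on a finite set with more than $K+1$ points, $a_K=c$ and $V_{K+1}=2c$.

### 6.2 Problem II - One observation on an interval

Let $n=\tau=1$, so that $\nu=1-1/p$. We first show that $\kappa=1/2$.

Let $X\subset[0,1]$ have $M$ points, and put $r=r(X)$. Piecewise linear test functions show that each gap between consecutive points has length at most $(2r)^{1/\nu}$. They also show that each of the two end gaps has length at most $r^{1/\nu}\le\frac12(2r)^{1/\nu}$. Adding the lengths gives $M^\nu r\ge1/2$.

Conversely, if $g$ vanishes at both ends of a gap of length $d$, then $2|g|\le d^\nu[g]_I$ on that gap, by Hölder's inequality. Equally spaced points including $0$ and $1$ therefore have $r\le\frac12(M-1)^{-\nu}$. Thus $\kappa=1/2$.

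Now take $p=2$ and $\Omega=[0,1]$, with the single observation $f(0)=f_1>0$, and let $c^2\ge f_1^2\tanh1$. On an interval of length $d$, the least value of $\int(s'^2+s^2)$ given the value $v$ at one end is $v^2\tanh d$. Suppose that $s\in\mathcal F$ has a plateau of measure $t$. Applying this fact to the components of its complement, and using $\max s\ge f_1$ and the subadditivity of $\tanh$, we obtain

$$\|s\|^2\ge f_1^2\big(t+\tanh(1-t)\big).$$

Equality holds for the function that equals $f_1$ on $[0,t]$ and $f_1\cosh(1-x)/\cosh(1-t)$ on $[t,1]$. Theorem 4.3 gives

$$\lim_{K\to\infty}\sqrt K\,V_K=\frac12\Big(\max_{0\le t\le1}\ t\,\big[c^2-f_1^2\big(t+\tanh(1-t)\big)\big]\Big)^{1/2}.$$

If $f_1^2\tanh1<c^2\le f_1^2$, the maximum is attained at some $t\in(0,1)$. The extremal function is then flat on only a part of the domain.

## 7 Conclusions and outlook

The representation of the maximum loss in [10] is a special case of a formula that holds for all compact convex function sets and all finite batches. In the Sobolev spaces of Theorem 4.3, the adaptive problem also has an explicit answer to leading order. The data enter only through the largest value of $\Gamma$, which weighs the volume of a plateau against the norm that is left over.

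Several questions remain. We have computed $\kappa$ only for $n=\tau=1$. When the maximum of $\Gamma$ is zero, Theorem 4.3 gives $V_K=o(K^{-\nu/n})$ but not the exact order. The asymptotic results do not cover $p=1$, $p=\infty$, fractional smoothness, or the expected loss of randomized strategies. The lower bound on the guaranteed gap does, however, hold for every realization of a randomized strategy. Finally, Algorithm 1 economizes on function evaluations only, and we make no claim about its computational cost.

## A Appendix

**Proof of Lemma 4.4** The constant $C$ may increase from line to line. Fix a finite set $Z\subset I$ on which no nonzero polynomial of degree less than $\tau$ vanishes identically.

By the Bramble–Hilbert lemma [4, Section 4.3], for each $g\in W^\tau_p(I)$ there is a polynomial $\pi$ of degree less than $\tau$ with $\|g-\pi\|_I\le C[g]_I$. The Sobolev embedding gives $\max_Z|\pi|\le\max_Z|g|+C[g]_I$. Since $\max_Z|\pi|$ is a norm on the finite-dimensional space of these polynomials, we obtain

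$$\|g\|_I+\|g\|_{C^{0,\alpha}(I)}\le C\big([g]_I+\max_Z|g|\big). \tag{24}$$

This proves the first assertion.

Let $Z_\ell$ be the union of the sets $\phi_Q(Z)$ over $Q\in\mathcal Q_\ell(R)$. There are at most $2^n\operatorname{vol}(R)\ell^{-n}$ cubes, which gives the bound on $\#Z_\ell$. If $g$ vanishes on $Z_\ell$, then scaling (24) gives, for each cube $Q$ and all $x,x'\in Q$,

$$|g(x)|\le C\ell^\nu[g]_Q,\qquad|g(x)-g(x')|\le C\ell^{\nu-\alpha}|x-x'|^\alpha[g]_Q,$$

$$\|\partial^\beta g\|_{L_p(Q)}\le C\ell^{\tau-|\beta|}[g]_Q.$$

Summing the $p$th powers of the third estimate gives (13). The first estimate gives (12) when $|x-x'|\ge\ell$. A segment of length less than $\ell$ splits into at most $n+1$ pieces, each contained in one cube, so the second estimate gives (12) in the remaining case.

By (24), $r(Z)<\infty$, and hence $\kappa<\infty$. Finally, let $\#X=M\ge1$, and divide $I$ into $q^n$ equal cubes, where $q=\lfloor M^{1/n}\rfloor+1\le2M^{1/n}$. One of these cubes has no point of $X$ in its interior. A fixed smooth bump function scaled to this cube shows that $r(X)\ge C^{-1}q^{-\nu}$. Therefore $\kappa\ge C^{-1}2^{-\nu}>0$. ∎
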